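# Continuous minimal determinantal representations of bivariate polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every bivariate polynomial $p$ of degree at most $n$ equals $\det(A+xB+yC)$ for some complex $n\times n$ matrices. We ask whether these matrices, which need not be symmetric, can be chosen as continuous functions of the complex coefficients of $p$. This is possible exactly when $n$ is odd. In that case a fixed point iteration without root finding converges for every $p$ to a representation that is real analytic in $p$, and real for real $p$. For even $n$ the smallest order of a continuous representation is $n+1$. We also determine the polynomials near which order $n$ can be kept, and the real polynomials that have a real representation of order $n$.

## 1. Introduction

Let
$$p(x,y)=\sum_{i+j\le n}p_{ij}x^iy^j$$
have complex coefficients. A *determinantal representation* of $p$ of order $m$ consists of $m\times m$ matrices $A,B,C$ with $\det(A+xB+yC)=p(x,y)$. We call it *minimal* if $m=n$. Such representations turn a system of two bivariate polynomials into a two-parameter eigenvalue problem [15], much as the companion matrix does for one univariate polynomial.

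Plestenjak [14] constructs minimal representations numerically. His algorithm computes the roots of the leading form of $p$, orders them, and divides by their differences. It needs a change of variables when roots collide, and a factorization when $p$ has a repeated factor. The companion matrix needs no such case distinctions. This suggests a question: *is the discontinuity a feature of the algorithm, or the price of minimal order?*

The smallest order previously known to allow a continuous choice for all $p$ is, to our knowledge, the order $2n-1$ of [6]. We show that the optimal order is as follows (Theorems 5, 10 and 13).

| coefficients of $p$ | entries of $A,B,C$ | $n$ odd | $n$ even |
|---|---|---|---|
| complex | complex | $n$ | $n+1$ |
| real | real | $n$ | $n+1$ |
| real | complex | $n$ | $n$ |

For odd $n$ one iteration handles every polynomial, square-free or not. In exact arithmetic a step costs $O(n^5)$ operations, and the relative residual after $k$ steps is at most $2^{-k}$. For even $n$ both lower bounds $n+1$ hold even if only smooth curves are allowed as input.

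Two further results concern the form $z^np(x/z,y/z)$. A continuous minimal representation exists *near* $p$ if and only if this form is not an even power of a form of odd degree (Theorem 15). A real $p$ has a *real* minimal representation if and only if the form has a nontrivial real zero or $4\mid n$ (Theorem 8).

Section 2 reviews earlier work and Section 3 collects preliminaries. Sections 4 and 5 contain the constructions for odd and even degree. The obstructions are in Section 6, and the local problem is solved in Section 7. Sections 8 and 9 give examples and conclusions.

## 2. Overview of related work

The existence of minimal representations goes back to Dixon [10] and Dickson [9]. Their description by sheaves is due to Vinnikov [17] for smooth curves, and to Beauville [5] and Kerner and Vinnikov [13] in general. These results treat one curve at a time. Numerical constructions are given in [14], and in [7] for $n\le5$. Both use roots of univariate polynomials.

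The uniform representations of Boralevi, van Doornmalen, Draisma, Hochstenbach and Plestenjak [6] are affine in $p$ and have order $2n-1$. From that paper we take the idea of perturbing a singular pencil whose submaximal minors generate all polynomials of the required degree. Our pencil is the classical irreducible representation of $\mathfrak{so}(3)$, and our perturbation is nonlinear in $p$. Spaces of matrices of constant rank, and their study by Chern classes, are well known; see [18].

Chen [8] proved that certain continuous choices of points on smooth cubics are impossible. In Theorem 13 we use his device of restricting to the orbit of a curve with many symmetries. Lemma 14 is a version, for possibly nonreduced plane curves, of a lemma of Beauville on nodal curves [4, Lemma 2.1].

## 3. Preliminaries

We identify $p$ with $z^np(x/z,y/z)$ in the space $\mathcal H_n$ of ternary forms of degree $n$. We write $\xi=(x,y,z)$ and call $M(\xi)=zA+xB+yC$ a *pencil*. A *selection* on $U\subseteq\mathcal H_n$ is a map $p\mapsto M_p$ to pencils of order $n$ with $\det M_p=p$. A representation of order $n+1$ is the same as a minimal representation of $zp\in\mathcal H_{n+1}$.

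Let $p\ne0$, and let $\mathcal C\subset\mathbb P^2$ be the curve $p=0$ with its multiplicities. We view a pencil as a map $\mathcal O(-1)^n\to\mathcal O^n$ and use two known facts.

* **(F1)** If $\mathcal C$ is smooth and $\det M=p$, then $F=\operatorname{coker}M$ is a line bundle on $\mathcal C$ of degree $\binom n2$ with $H^0(F(-1))=0$ [5, Proposition 3.1].
* **(F2)** For arbitrary $\mathcal C$, if $L$ is a line bundle on $\mathcal C$ with $H^0(L)=H^1(L)=0$, then $L(1)$ is the cokernel of a pencil of order $n$ [11, Proposition 2.1]. Its determinant generates the Fitting ideal of $L(1)$, so it is a nonzero constant multiple of $p$.

We call $M$ *nonderogatory* if $\operatorname{rank}M(\xi)\ge n-1$ for all $\xi\in\mathbb C^3\setminus\{0\}$. The case $\det M=0$ is allowed.

**Lemma 1.** *The map $\det$, from pencils of order $n$ to $\mathcal H_n$, is a submersion at $M$ if and only if $M$ is nonderogatory.*

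*Proof.* We may assume $n\ge2$. The derivative is $E\mapsto\operatorname{tr}(\operatorname{adj}(M)E)$, which is not onto if $\operatorname{adj}M(\xi)=0$ for some $\xi\ne0$.

The Gulliksen–Negård complex [12] resolves the ideal of submaximal minors of a generic square matrix. It is therefore split exact wherever one of these minors is invertible. For nonderogatory $M$ it gives an exact sequence on $\mathbb P^2$,
$$0\to\mathcal O(-n)\to\mathcal O(-1)^{n^2}\to\mathcal O^{2n^2-2}\to\mathcal O(1)^{n^2}\to\mathcal O(n)\to0,$$
whose last nonzero map induces our derivative on global sections. Let $K_1\subset\mathcal O(1)^{n^2}$ and $K_2\subset\mathcal O^{2n^2-2}$ be the kernels. From $H^2(\mathcal O(-1))=0$ we get $H^2(K_2)=0$. Together with $H^1(\mathcal O)=0$ this gives $H^1(K_1)=0$, so the derivative is onto. ∎

## 4. Representation for a polynomial of odd degree

Let $n=2b+1$. We first outline the construction. There is a real skew-symmetric pencil $J$, necessarily with $\det J=0$, at which $\det$ is a submersion. Every sufficiently small form is thus the determinant of a pencil near $J$. Any form can be made small by scaling, and the scaling can be undone in one row.

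Integrals over the real unit sphere $S^2$ use the invariant probability measure, and $\|p\|$ is the norm of $L^2(S^2)$. We refer to [3] for the facts on spherical harmonics.

Let $Y_1,\dots,Y_n$ be a real orthonormal basis of the harmonic forms of degree $b$, and put $u=n^{-1/2}(Y_1,\dots,Y_n)^T$. The addition theorem says that
$$u(\xi)^Tu(\eta)=P_b(\xi\cdot\eta),\qquad \xi,\eta\in S^2,$$
where $P_b$ is the Legendre polynomial.

Let $J(\xi)$ be the matrix in this basis of the infinitesimal rotation $Y(\eta)\mapsto(\eta\times\xi)\cdot\nabla Y(\eta)$. For $\xi\in S^2$ it is real and skew-symmetric, with eigenvalues $ik$, $-b\le k\le b$. Its kernel is spanned by the unit vector $u(\xi)$, which represents the zonal harmonic with axis $\xi$. By homogeneity,
$$\det J=0,\qquad \operatorname{adj}J=b!^2\,uu^T. \tag{1}$$

Put $a_j=4^{-j}\binom{2j}{j}$. The sequence $a_j$ decreases, and $a_j^2\ge1/(4j+1)$ by induction. The product formula for Legendre polynomials [1] therefore gives
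$$\nu_{2j}:=\frac12\int_{-1}^1P_b^2P_{2j}\,dt=\frac{a_j^2\,a_{b-j}}{(2b+2j+1)\,a_{b+j}}\ge\frac1{(4j+1)(2n-1)},\qquad 0\le j\le b. \tag{2}$$
Note that $\nu_0=1/n$, and that the integral vanishes for $j>b$.

**Lemma 2.** *There is a linear map $R$ from $\mathcal H_n$ to symmetric pencils of order $n$, real on real forms, such that $u^TR(q)u=q$ and $\|R(q)(\xi)\|_F\le8n^{3/2}\|q\|$ for all $\xi\in S^2$.*

*Proof.* For odd $l\le n$, the three-term recurrence and (2) give
$$\mu_l:=\frac12\int_{-1}^1tP_b^2P_l\,dt=\frac{(l+1)\nu_{l+1}+l\nu_{l-1}}{2l+1}\ge\frac{l}{(4l^2-1)(2n-1)}>\frac1{8n^2}.$$
On $S^2$ write $q=\sum q^{(l)}$, with $q^{(l)}$ a spherical harmonic of odd degree $l\le n$. Define
$$\phi=\sum_l\frac{q^{(l)}}{\mu_l},\qquad R(q)(\xi)=\int\phi(\eta)\,(\xi\cdot\eta)\,u(\eta)u(\eta)^T\,d\eta. \tag{3}$$
For $\xi\in S^2$ the Funk–Hecke formula gives
$$u(\xi)^TR(q)(\xi)u(\xi)=\int\phi(\eta)(\xi\cdot\eta)P_b(\xi\cdot\eta)^2d\eta=q(\xi).$$
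Finally,
$$\|R(q)(\xi)\|_F^2\le\iint|\phi(\eta)||\phi(\eta')|P_b(\eta\cdot\eta')^2\,d\eta\,d\eta'\le\nu_0\|\phi\|^2\le64n^3\|q\|^2.\qquad∎$$

Define polynomial maps $\Phi,N:\mathcal H_n\to\mathcal H_n$ and a radius $r$ by
$$\Phi(q)=\frac{\det(J+R(q))}{b!^2}=q+N(q),\qquad r=\frac1{240\,n^{9/4}}.$$

**Lemma 3.** *If $\|q\|\le r$, then $\|N(q)\|\le r/16$ and $\|DN(q)\|\le1/2$.*

*Proof.* Transposing $J+R(q)$ shows that $\Phi$ is odd. By (1) and Lemma 2, $D\Phi(0)$ is the identity. So $N$ vanishes to order at least three at $0$.

Let $\rho=1/(8n^{3/2})$, $\|q\|\le\rho$ and $\xi\in S^2$. In a unitary eigenbasis of $J(\xi)$, let $\varepsilon_{-b},\dots,\varepsilon_b$ be the norms of the columns of $R(q)(\xi)$. Then $\sum\varepsilon_k^2\le1$. The Hadamard and Cauchy–Schwarz inequalities give
$$|\Phi(q)(\xi)|\le\varepsilon_0\prod_{k\ne0}\Big(1+\frac{\varepsilon_k}{|k|}\Big)\le\exp(\pi/\sqrt3)<6.2.$$
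Hence $\|N(q)\|\le7$ on this ball, and the Schwarz lemma improves this to $\|N(q)\|\le7(\|q\|/\rho)^3$. Since $2r\le\rho$, Cauchy's estimate gives, for $\|q\|\le r$,
$$\|DN(q)\|\le\frac{7(2r)^3}{\rho^3r}=\frac{56\cdot512}{240^2}<\frac12 .$$
The same computation gives $\|N(q)\|\le7r^3/\rho^3<r/16$. ∎

**Algorithm 4.** The input is $p\in\mathcal H_n$, with $n=2b+1$, and a number of steps $k$.

1. Set $\lambda=r/(1+\|p\|^2)$ and $q_0=0$.
2. For $j=0,\dots,k-1$, set $q_{j+1}=q_j+\lambda p-\Phi(q_j)$.
3. Return the pencil $M^{(k)}$ obtained from $J+R(q_k)$ by dividing its first row by $\lambda\,b!^2$.

Forms can be stored by their values at the $O(n^2)$ nodes of a quadrature rule on $S^2$ that is exact in degree $2n$. The nodes, $J$ and the matrix of $R$ depend only on $n$. Once they are known, a step consists of one application of $R$ and $O(n^2)$ numerical determinants, which takes $O(n^5)$ operations.

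**Theorem 5.** *Let $n$ be odd. For every $p\in\mathcal H_n$,*
$$\|\det M^{(k)}-p\|\le2^{-k}\|p\|,$$
*and $M^{(k)}$ converges to a nonderogatory pencil $M_p$. The map $p\mapsto M_p$ is a real analytic selection on all of $\mathcal H_n$, and $M_p$ is real when $p$ is real.*

*Proof.* For $\|w\|<3r/4$, Lemma 3 shows that $q\mapsto w-N(q)$ maps the ball $\|q\|\le r$ to itself and contracts by the factor $1/2$. The iterates starting from $0$ are polynomials in $w$ with real coefficients, and they converge uniformly. The fixed point $q(w)$ is therefore holomorphic in $w$ and real for real $w$. It satisfies $\Phi(q(w))=w$.

The algorithm uses $w=\lambda p$, which has norm at most $r/2$, and $\lambda>0$ is real analytic in $p$. Moreover,
$$\lambda\|\det M^{(k)}-p\|=\|q_{k+1}-q_k\|\le2^{-k}\lambda\|p\|.$$
Since $D\Phi$ is invertible on the ball, Lemma 1 shows that $J+R(q(w))$ is nonderogatory. ∎

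For even $n$, applying Theorem 5 to $zp$ gives a real analytic representation of order $n+1$ that is real for real $p$. We next show that "real analytic" in Theorem 5 cannot be replaced by "holomorphic".

**Theorem 6.** *For odd $n\ge3$ there is no holomorphic selection on all of $\mathcal H_n$.*

*Proof.* Suppose there is one. Differentiating $\det M_p=p$ and using Lemma 1 shows that every $M_p$ is nonderogatory. Fix $p$ with a smooth curve $\mathcal C$ of genus $g$. The cokernels $F_t$ of $M_{tp}$ along $\mathcal C$, for $t\in\mathbb C$, form a holomorphic family of line bundles of degree $\binom n2$.

For $t\ne0$, (F1) places $F_t(-1)$ outside the theta divisor $\Theta\subset\operatorname{Pic}^{g-1}(\mathcal C)$. The pencil $M_0$ has constant corank one on $\mathbb P^2$, so $F_0$ is the restriction of some $\mathcal O(k)$. Its degree forces $k=(n-1)/2\ge1$, and thus $F_0(-1)\in\Theta$.

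Hence $s\mapsto F_{\exp s}(-1)$ is a nonconstant entire curve in an abelian variety that omits an ample divisor. By the theorem of Siu and Yeung [16], no such curve exists. ∎

## 5. Representation for a polynomial of even degree

For even degree we need one extra piece of input: a factorization $p(x,y,0)=gh$ into binary forms of degree $n/2$. The factors may have multiple or common roots, or be zero.

**Theorem 7.** *Let $n$ be even. There is a real analytic map that assigns to all binary forms $g,h$ of degree $n/2$ and all $w\in\mathcal H_{n-1}$ a pencil of order $n$ with determinant $gh+zw$. The pencil is real when $g,h,w$ are real.*

*Proof.* Write $n=2b+2$ and take $J$ and $u$ of order $2b+1$ from Section 4. Choose the basis so that the first $b+1$ harmonics are even in $z$ and the last $b$ are odd. The first $b+1$ entries of $u(x,y,0)$ then form a basis of the binary forms of degree $b$, and the others vanish. The operator $J(x,y,0)$ reverses parity, so its two diagonal blocks are zero.

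Choose a vector $v_g$ of linear forms in $x,y$, with last $b$ entries zero, such that $u(x,y,0)^Tv_g=g$. We take it linear in $g$ and real for real $g$. Let $\mathcal E$ be the space of pencils $E$ of order $2b+1$ for which $E(x,y,0)$ vanishes outside the leading block of order $b+1$. For $E\in\mathcal E$ consider
$$W=\begin{bmatrix}J+E&v_g\\-v_h^T&z\end{bmatrix}.$$
At $z=0$ the trailing block of order $b+1$ is zero, so $\det W$ does not depend on $E$ there. By (1) it equals $b!^2gh$. Hence
$$\det W=b!^2\big(gh+z\Psi(E,g,h)\big)$$
for a polynomial map $\Psi$ with real coefficients, and $\Psi(E,0,0)=\det(J+E)/b!^2$.

The derivative of $\Psi$ with respect to $E$ at the origin is $E\mapsto u^TEu$. It maps $\mathcal E$ onto $\mathcal H_{n-1}$. Indeed, modulo $z$ the leading block yields all binary forms of degree $2b+1$. The pencils $z\int\phi(\eta)u(\eta)u(\eta)^Td\eta$ yield all of $z\mathcal H_{2b}$, by the Funk–Hecke formula and (2).

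Restrict $E$ to a subspace, defined over $\mathbb R$, on which this derivative is bijective. The implicit function theorem gives a holomorphic solution $E(g,h,w)$ of $\Psi=w$, real for real data, on a ball $\|(g,h,w)\|<\varepsilon\le1$.

For arbitrary data put $\lambda=\varepsilon/(1+\|(g,h,w)\|^2)$. Form $W$ for $(\lambda g,\lambda h,\lambda^2w)$ and divide its first row by $\lambda^2b!^2$. ∎

**Theorem 8.** *A real $p\in\mathcal H_n$ is the determinant of a real pencil of order $n$ if and only if $p$ has a zero in $\mathbb R^3\setminus\{0\}$ or $4\mid n$.*

*Proof.* For odd $n$ there is always a real zero, and Theorem 5 applies. For even $n$, by Theorem 7 it suffices to split $p(x,y,0)$ into two real factors of degree $n/2$. This form is a product of $n/2$ real quadratics, which settles the case $4\mid n$.

If $n\equiv2\pmod4$ and $p$ has a real zero, rotate the coordinates so that the zero lies on $z=0$. One quadratic then splits into real linear factors. Give one of these to each of $g$ and $h$, and divide the other quadratics equally.

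If $p$ has no real zero, a real pencil would span a three-dimensional space of real matrices whose nonzero elements are invertible. For $n\equiv2\pmod4$ such a space has dimension at most two [2]. ∎

With complex factors, a real leading form can be split continuously.

**Lemma 9.** *There is a continuous map $f\mapsto(g,h)$, from real binary forms of degree $2k$ to pairs of complex binary forms of degree $k$, with $f=gh$.*

*Proof.* Regard roots as points $x/y$ of the Riemann sphere. For $t>0$ the form $f+it(x^2+y^2)^k$ has no root in $\mathbb R\cup\{\infty\}$. Deforming $f$ to $0$ shows that it has exactly $k$ roots in the upper half-plane. Let $D(f,t)$ be their multiset.

Fix $f_0\ne0$ and small disjoint discs around its roots. On a small convex neighbourhood of $(f_0,0)$ all roots stay in the discs. The part of this neighbourhood with $t>0$ is connected, so on it the number of points of $D(f,t)$ in each disc is constant. As the discs are arbitrarily small, $D(f,t)$ has a limit $D(f_0)$ when $(f,t)\to(f_0,0)$. Since this is a joint limit, $D(f_0)$ is continuous in $f_0$. It is a submultiset of the roots of $f_0$ and does not contain $-i$.

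For $f\ne0$, let $g$ have the roots $D(f)$, normalized by $\|g\|=\|f\|^{1/2}$ and $g(-i,1)>0$, and let $h=f/g$. By compactness $\|g\|\|h\|/\|gh\|$ is bounded. So $g$ and $h$ tend to $0$ with $f$, and we set $g=h=0$ for $f=0$. ∎

Theorems 5 and 7 and Lemma 9 together give the following.

**Theorem 10.** *For every $n$ there is a continuous selection, with complex matrices, on the real forms of degree $n$.*

## 6. Obstructions in even degree

All obstructions come from the fact that $n\nmid\binom n2$ for even $n$. We use integral cohomology and write $\omega$ for the hyperplane class of $\mathbb P^2$ and its pullbacks. Our first result rules out even rough continuous approximations.

**Theorem 11.** *Let $n$ be even, and let $p\mapsto M_p$ be any continuous map from $\mathcal H_n$ to pencils of order $n$. Then $\|\det M_p-p\|_\infty\ge\|p\|_\infty=1$ for some $p$, where $\|\cdot\|_\infty$ is the maximum over the unit sphere $S^5\subset\mathbb C^3$.*

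*Proof.* For $\xi\in S^5$ let $p_\xi(\eta)=(\bar\xi\cdot\eta)^n$, so that $p_\xi(\xi)=\|p_\xi\|_\infty=1$. This form depends only on the class of $\xi$ in the lens space $\Lambda=S^5/\{\zeta:\zeta^n=1\}$.

If $M_{p_\xi}(\xi)$ were invertible for all $\xi$, it would trivialize the pullback of $\mathcal O(-1)^n$ to $\Lambda$. Its second Chern class $\binom n2\omega^2$ would vanish. But $H^4(\Lambda)\cong\mathbb Z/n$ is generated by $\omega^2$. So $\det M_{p_\xi}(\xi)=0$ for some $\xi$. ∎

This proof uses multiple lines. To treat smooth curves and real matrices we need a lemma.

**Lemma 12.** *Let $K$ be $SU(3)$, or $SU(2)$ acting on $\mathbb C^3$ through $SO(3)$. Let $p$ define a smooth curve $\mathcal C$, and let $G\subset K$ be a finite group fixing $p$. If the orbit $Kp$ has a continuous selection, then $\mathcal C$ carries a $G$-equivariant topological complex line bundle $F$ of degree $\binom n2$. If $K=SU(2)$ and both $p$ and the selection are real, then complex conjugation on $\mathcal C$ lifts to an antilinear involution $\sigma$ of $F$ that commutes with $G$.*

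*Proof.* The cokernels of the matrices $M_{p\circ T^{-1}}(T\xi)$ form a line bundle $\widehat F$ on $K\times\mathcal C$. These matrices are unchanged by $(T,\xi)\mapsto(T\gamma^{-1},\gamma\xi)$ for $\gamma\in G$, so $G$ acts on $\widehat F$. In the real case, conjugation acts antilinearly over $(T,\xi)\mapsto(T,\bar\xi)$ and commutes with $G$.

Since $K$ is 2-connected, we can identify $\widehat F$ with the pullback of its restriction $F$ to $\{I\}\times\mathcal C$. By (F1), $F$ has degree $\binom n2$. It remains to transfer the actions to $F$.

Consider the nowhere vanishing continuous sections of $\widehat F$ over $K\times\{\xi\}$. The ratio $\phi$ of two of them has a continuous logarithm. Call the sections equivalent if $\exp\int_K\log\phi=1$, using Haar probability measure. Each class contains exactly one constant section, so the classes are the nonzero vectors of $F_\xi$. The equivalence is preserved by translation and by conjugation. The actions on $\widehat F$ therefore induce the required continuous actions on $F$. ∎

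**Theorem 13.** *Let $n$ be even.*

*(a) There is no continuous selection on the forms of degree $n$ that define smooth curves.*

*(b) There is no continuous selection with real matrices on the real forms of degree $n$ that define smooth curves.*

*Proof.* Suppose that a finite group $G$ of automorphisms acts faithfully on $\mathcal C$. If all stabilizers act trivially on the fibres of an equivariant line bundle, the bundle descends to $\mathcal C/G$, so its degree is divisible by $|G|$. We apply this to the bundle $F$ of Lemma 12.

(a) Take $p=x^n+y^n+z^n$, and let $e$ be the largest power of $2$ dividing $n$. Let $G\subset SU(3)$ consist of the diagonal matrices with $\gamma^e=I$. It has order $e^2$ and contains no nontrivial scalar, so it acts faithfully on $\mathcal C$. Stabilizers act trivially on the fibres of $F^{\otimes e}$. Hence $e^2$ divides $e\binom n2$, which is false.

(b) Take the real form
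$$p=\tfrac12\big((x+iy)^n+(x-iy)^n\big)+2(x^2+y^2)^{n/2}-(iz)^n .$$
In the coordinate $s=(x+iy)/(x-iy)$, its zeros on $z=0$ are the $n$ distinct points with $s^{n/2}=-2\pm\sqrt3$. It follows that $\mathcal C$ is smooth. Let $G\subset SU(2)$ be generated by a lift $\gamma$ of the rotation by $2\pi/n$ about the $z$-axis. Then $\gamma^n=-I$, and $\tau=\gamma^{n/2}$ acts on $\mathcal C$ as the half-turn.

The element $-I$ acts trivially on the connected curve $\mathcal C$, so it acts on $F$ by a constant sign. The point $(1:0:3^{1/n}i)\in\mathcal C$ is fixed by $\tau\sigma$. The square of an antilinear automorphism of a complex line is a positive scalar, and $(\tau\sigma)^2$ is the action of $-I$. So the sign is $+1$, and $F$ is equivariant for the cyclic group $\bar G=G/\{\pm I\}$ of order $n$.

The points $(0:0:1)$ and $(1:\pm i:0)$ are not on $\mathcal C$. Thus the only points of $\mathcal C$ with nontrivial stabilizer in $\bar G$ are the $n$ points on $z=0$, and their stabilizer is $\{1,\tau\}$. The rotation multiplies $s$ by $\exp(4\pi i/n)$, and $\sigma$ sends $s$ to $1/\bar s$. Together they permute the $n$ points transitively. Both commute with $\tau$, so $\tau$ acts by the same sign on all $n$ fibres.

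After twisting the action of $\bar G$ by a character, this sign is $+1$. Hence $n\mid\binom n2$, which is false. ∎

This completes the proof of the table in Section 1.

## 7. Representation near a given polynomial

Let $\mathcal C$ be a plane curve of degree $n$, possibly reducible and nonreduced, and let $L$ be a line bundle on it. For a divisor $0<Z\le\mathcal C$ of degree $k$, put $L_Z=L|_Z(k-n)$. This is the kernel of the restriction $L\to L|_{\mathcal C-Z}$.

**Lemma 14.** *If $\chi(L_Z)\le0$ for all $0<Z\le\mathcal C$, then $H^0(L\otimes L')=0$ for general $L'\in\operatorname{Pic}^0(\mathcal C)$.*

*Proof.* We use induction on $n$. Let $\mathcal C_i$ be the reduced irreducible components, and put $Z_i=\mathcal C-\mathcal C_i$. If $Z_i=0$, set $L_{Z_i}=0$. Otherwise $L_{Z_i}$ satisfies the hypothesis on $Z_i$, because $(L_{Z_i})_Z=L_Z$.

The group $\operatorname{Pic}^0(\mathcal C)$ is smooth and connected, with tangent space $H^1(\mathcal O_{\mathcal C})$. It maps onto $\operatorname{Pic}^0(Z_i)$, since $H^1(\mathcal O_{\mathcal C})\to H^1(\mathcal O_{Z_i})$ is onto. After a general twist we may therefore assume that $H^0(L_{Z_i})=0$ for all $i$, and that $h^0$ is constant near $L$.

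Suppose that $L$ has a section $s\ne0$. Then $s$ restricts to a nonzero section on every $\mathcal C_i$, so $s:\mathcal O_{\mathcal C}\to L$ has a cokernel with finite support. Thus multiplication by $s$ maps $H^1(\mathcal O_{\mathcal C})$ onto $H^1(L)$.

The image of $v\in H^1(\mathcal O_{\mathcal C})$ is the obstruction to extending $s$ along the first-order deformation $v$ of $L$. All these obstructions vanish, since $h^0$ is locally constant on a smooth base. So $H^1(L)=0$ and $\chi(L)>0$, contrary to the hypothesis for $Z=\mathcal C$. ∎

**Theorem 15.** *For $p\in\mathcal H_n$ the following are equivalent.*

*(a) There is a continuous selection on a neighbourhood of $p$ in $\mathcal H_n$.*

*(b) There is a holomorphic selection on a neighbourhood of $p$ in $\mathcal H_n$.*

*(c) The form $p$ is the determinant of a nonderogatory pencil of order $n$.*

*(d) There is no way to write $p=f^e$ with $f\in\mathcal H_d$, $n=de$, $d$ odd and $e$ even. Here $f=0$ is allowed.*

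*Proof.* Lemma 1 gives (c)⇒(b), and (b)⇒(a) is clear.

**(a)⇒(d).** Suppose that (a) holds and $p=f^e$ with $d$ odd and $e$ even. Perturbing $f$, we may assume that it defines a smooth curve. Use the Bombieri norm on $\mathcal H_n$, a Hilbert norm for which evaluation at any unit vector has norm one. Let $U$ be the open ball of small radius $\varepsilon$ around $p$, and consider the smooth complex hypersurface
$$X=\{(q,\xi)\in U\times\mathbb P^2:q(\xi)=0\}.$$
It is a bundle of open balls over $\{\xi:|f(\xi)|^e<\varepsilon|\xi|^n\}$. For small $\varepsilon$ this set deformation retracts onto the curve $f=0$. So $H_2(X)\cong\mathbb Z$, and $\omega$ takes the value $d$ on a generator. If $q\in U$ defines a smooth curve $\mathcal C_q\subset X$, then $[\mathcal C_q]$ has degree $n$ and is therefore $e$ times this generator.

The selection trivializes $\mathcal O(-1)^n$ on the complement of $X$. By the Gysin sequence, its Chern class $\binom n2\omega^2\in H^4(U\times\mathbb P^2)$ is the pushforward of some $\alpha\in H^2(X)$. We evaluate on $\{q\}\times\mathbb P^2$, which meets $X$ transversally, and obtain
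$$\tbinom n2=\langle\alpha,[\mathcal C_q]\rangle\in e\mathbb Z.$$
But $\binom n2/e=d(n-1)/2$ is not an integer.

**(d)⇒(c).** If $p=0$, then $n$ is odd and Theorem 5 applies. Otherwise write $\mathcal C=\sum e_i\mathcal C_i$, with $\mathcal C_i$ distinct and irreducible of degree $d_i$. Let $e=\gcd(e_i)$ and $d=n/e$. By (d), the number $d(n-3)$ is even. Hence there are integers $\ell_i$ with
$$\sum e_i\ell_i=n(n-3)/2. \tag{4}$$
Put $\delta_i=\ell_i-d_i(n-3)/2$, so that $\sum e_i\delta_i=0$. Among the integer solutions of (4), choose one that minimizes $Q=\sum e_i\delta_i^2/d_i$.

There is a line bundle $L$ on $\mathcal C$ of degree $\ell_i$ on each $\mathcal C_i$. Indeed, the germ of a transversal line at a general point of $\mathcal C_i$ defines a Cartier divisor of degree one on $\mathcal C_i$ and zero on the other components. For $Z=\sum m_i\mathcal C_i$ of degree $k=\sum m_id_i$, Riemann–Roch gives
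$$\chi(L_Z)=\sum m_i\ell_i-k(n-k)-\frac{k(k-3)}2=\sum m_i\delta_i-\frac{k(n-k)}2. \tag{5}$$

We claim that (5) is nonpositive on the box $0\le m_i\le e_i$. It is a convex function of $(m_i)$, so it suffices to check a vertex. Let $m_i=e_i$ for $i\in S$ and $m_i=0$ otherwise. Replace $\ell_i$ by $\ell_i-(n-k)d_i$ for $i\in S$, and by $\ell_i+kd_i$ for $i\notin S$. This preserves (4) and changes $Q$ by
$$n\Big(k(n-k)-2\sum_{i\in S}e_i\delta_i\Big).$$
By minimality the change is nonnegative, which proves the claim.

Also $\chi(L)=0$ by (5). Lemma 14 now gives a line bundle with $H^0=H^1=0$, and (F2) gives a pencil whose determinant, after scaling a row, is $p$. Its cokernel is a line bundle on $\mathcal C$, so the pencil is nonderogatory. ∎

## 8. Examples

**Example 16.** For $n=3$ we can take $u=(x,y,z)^T$ and $J(\xi)v=\xi\times v$. By (3), $R(q)$ comes from a symmetric 3-tensor, so it is one sixth of the Hessian matrix of $q$. For $q=\alpha_1x^3+\alpha_2y^3+\alpha_3z^3+6cxyz$,
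$$J+R(q)=\begin{bmatrix}\alpha_1x&(c-1)z&(c+1)y\\(c+1)z&\alpha_2y&(c-1)x\\(c-1)y&(c+1)x&\alpha_3z\end{bmatrix},$$
$$\Phi(q)=(1-c^2)(\alpha_1x^3+\alpha_2y^3+\alpha_3z^3)+(6c+2c^3+\alpha_1\alpha_2\alpha_3)xyz.$$
To represent a small form $\beta_1x^3+\beta_2y^3+\beta_3z^3$, take $\alpha_i=\beta_i/(1-c^2)$, where $c$ is the solution near $0$ of
$$(1-c^2)^3(6c+2c^3)=-\beta_1\beta_2\beta_3.$$
This one analytic formula covers smooth cubics, three concurrent lines, triple lines and the zero form.

**Example 17.** The forms excluded by Theorem 15 are the squares of linear forms for $n=2$, the fourth powers of linear forms for $n=4$, and the squares of cubics for $n=6$. In particular, a continuous selection exists near the square of a smooth conic, but not near the square of a smooth cubic. By Theorem 8, $1+x^4+y^4$ has a real representation of order $4$. For $1+x^6+y^6$ the smallest real order is $7$.

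## 9. Conclusions

Whether minimal order forces discontinuity depends on the parity of the degree. In odd degree one iteration represents all polynomials, without root finding, square-free factorization or changes of variables. In even degree every choice of minimal representations for complex polynomials, including that of [14], is discontinuous at some smooth curve. One extra row and column removes the discontinuity.

The convergence bound for Algorithm 4 is for exact arithmetic. We have not tested the algorithm in floating point, and its effect on the accuracy of the root-finding method of [15] remains to be studied.
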